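# Prices of Anarchy and Information in Driftless Vector Differential Games with a Common State Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Başar and Zhu bounded the *price of anarchy* (PoA) and the *price of information* (PoI) of scalar linear-quadratic differential games and asked for non-scalar extensions. We examine how far such bounds extend to games with no drift and a common state cost, for equally weighted players and the worst stabilizing linear feedback equilibrium. With two players, the PoA is at most $2/\sqrt3$ in every dimension, and this is sharp. With any fixed number $N\ge3$ of players whose control authorities agree up to a factor $1\pm\varepsilon$, there is a threshold in the state dimension $n$. If $\varepsilon\log(2n)$ is small, the PoA is close to its scalar value $N/\sqrt{2N-1}$. If $\varepsilon\log n$ exceeds a constant depending on $N$, the PoA is unbounded and the PoI can be arbitrarily close to zero, although the open-loop PoA always equals $(N+1)/(2\sqrt N)$.

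## 1 Introduction

Players who share a goal but pay separately for their efforts tend to free ride, so their Nash equilibrium (NE) is inefficient. In a differential game (DG), the size of the loss also depends on the information structure (IS). More information need not help in a nonzero-sum game [2], and in scalar public-good models feedback (FB) information can make free riding worse than open-loop (OL) information does [3].

Başar and Zhu [1] quantified both effects. They carried the *price of anarchy* (PoA) of [4] over to DGs, and introduced the *price of information* (PoI), here the ratio of OL to FB equilibrium cost. For scalar linear-quadratic (LQ) DGs with no drift, they placed the PoI between $\sqrt2/2$ and $\sqrt2$ in a large population regime. For $N$ identical players they found the FB PoA to be $N/\sqrt{2N-1}$. They left the non-scalar case open.

Later work has treated the PoA of linear-state games [5] and of mean field games [6, 7], and has given instance-dependent efficiency bounds for guaranteed-cost equilibria [8]. For vector LQ DGs, [9] approximates FB equilibria starting from a reference problem with a common state cost, with a local error estimate. A related phenomenon occurs in routing games, where subgame perfect equilibria become arbitrarily inefficient as the number of players grows [10]. We know of no earlier uniform bound, or unbounded example, for the vector version of the driftless game of [1].

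In this paper we study that version when all players have the same state cost and equal weights. They then disagree only about who should exert the effort. We prove three results on stabilizing linear FB equilibria.

1. With two players, the value $2/\sqrt3\approx1.1547$ from the two-user example of [1] is the largest possible PoA, for all dimensions and input matrices (Theorem 3).
2. If $N$ players are identical up to a factor $1\pm\varepsilon$ and $\varepsilon\log(2n)$ is small, the PoA is $N/\sqrt{2N-1}+O_N(\varepsilon\log 2n)$ (Theorem 4).
3. If $N\ge3$ and $n\ge e^{C_N/\varepsilon}$, the PoA of such games is unbounded (Theorem 5), and the infimum of their PoI is zero (Corollary 1).

The third result is the main one. In it, $N$, $n$ and $\varepsilon$ are fixed, every player controls the whole state, and there is no drift to fight. By the second result, its dimension requirement is optimal up to the constant in the exponent.

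The mechanism is as follows. For identical players, the Riccati equations force symmetric behavior because positive definite square roots are unique. When the state has many separated time scales, triangular factors take the place of square roots. These are stable only up to a factor $\log n$, as is known from the work of Kahan [11] and Edelman and Mascarenhas [12]. We borrow from that literature the use of a logarithmic Toeplitz matrix and of geometric scaling (see also [13]). The new task is to produce an exact equilibrium with exactly equal state costs, and this requires a third player.

Section 2 defines the games and the indices. Section 3 proves the upper bounds, and Section 4 gives the construction. Sections 5 and 6 treat the OL IS and the PoI. Section 7 applies the results to flow control, and Section 8 concludes.

## 2 General Problem Formulation

Let $N\ge2$. The state $x(t)\in\mathbb R^n$ obeys

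$$\dot x=\sum_{i=1}^N B_iu_i,\qquad x(0)=x_0\ne0,$$

and Player $i$ minimizes

$$J_i=\int_0^\infty\big(x^TQx+u_i^TR_iu_i\big)\,dt,\qquad Q>0,\quad R_i>0 .$$

Put $S_i=B_iR_i^{-1}B_i^T$ and $S=\sum_iS_i$. We assume $S>0$, which is joint stabilizability. For $n=1$ this is the model of [1] with $a=0$ and equal $q_i$.

Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|$ is the spectral norm. We often use the Löwner–Heinz inequality: $0\le A\le B$ implies $A^{1/2}\le B^{1/2}$.

An *FB NE* is a stabilizing $N$-tuple of stationary linear state-feedback policies that are mutual best responses from every initial state. An *OL NE* is an equilibrium in square-integrable control functions with finite costs. Write $J=\sum_iJ_i$, and let $J^\circ$ be its minimum over all controls.

**Definition 1 (Prices of Anarchy and Information [1]).** Let $J^{FB}$ and $J^{OL}$ be the suprema of $J$ over the equilibria of the two ISs. Then

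$$\rho^{FB}=J^{FB}/J^\circ,\qquad \rho^{OL}=J^{OL}/J^\circ,\qquad \chi=J^{OL}/J^{FB}.$$

Statements about $\rho^{FB}$ and $\chi$ concern games that have an FB NE.

**Definition 2 (Nearly Identical Players).** For $0\le\varepsilon<1$, a game is *$\varepsilon$-homogeneous* if there is an $S_0>0$ with $(1-\varepsilon)S_0\le S_i\le(1+\varepsilon)S_0$ for all $i$.

These notions are invariant under linear changes of state coordinates.

## 3 Vector LQ Feedback Differential Games

### 3.1 Game Model

**Theorem 1 (Feedback NE [14, 15]).** *The FB NE are the policies $u_i=-R_i^{-1}B_i^TK_ix$ for which $K_1,\dots,K_N$ are positive definite solutions of*

$$K_iF+F^TK_i-K_iS_iK_i=Q\quad(1\le i\le N),\qquad F=\sum_jS_jK_j. \tag{1}$$

*Player $i$ then has cost $x_0^TK_ix_0$.*

The usual statement asks for symmetric solutions with $-F$ Hurwitz. Since $Q>0$, Lyapunov's theorem makes this equivalent to $K_i>0$.

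### 3.2 Team Model

Let $V$ be the unique positive definite solution of $VSV=Q$. Standard LQ theory, with state weight $NQ$, gives the benchmark.

**Theorem 2 (Centralized Optimization).** $J^\circ=\sqrt N\,x_0^TVx_0$.

### 3.3 Price of Anarchy (PoA)

**Theorem 3 (Two Players).** *If $N=2$, every FB NE satisfies $K_1+K_2\le\sqrt{8/3}\,V$. Hence $\rho^{FB}\le2/\sqrt3$. Equality holds when $S_1=S_2$.*

*Proof.* Choose coordinates in which $K_1=I-D$ and $K_2=I+D$, where $D$ is diagonal with entries in $(-1,1)$. Fix indices $a,b$. Write $d=D_{aa}$ and $e=D_{bb}$, and let $q,s,t$ be the $(a,b)$ entries of $Q$, $S$ and $S_2-S_1$. The difference and the sum of the two equations (1) read

$$(1-3de)\,t=(d+e)\,s,\qquad 2q=(3-de)\,s+(d+e)\,t .$$

For $a=b$ we have $s>0$ and $|t|\le s$, so $2|d|\le|1-3d^2|$. Since $|d|<1$, this forces $|d|\le1/3$.

We may therefore eliminate $t$ for all $a,b$:

$$2q=\Big[3-de+\frac{(d+e)^2}{1-3de}\Big]s=\Big[\frac83+\frac{(1+3d^2)(1+3e^2)}{3(1-3de)}\Big]s .$$

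Expand $(1-3de)^{-1}$ as a geometric series, and use

$$\tfrac83+\tfrac13(1+3d^2)(1+3e^2)=3\big(1+\tfrac{d^2}3\big)\big(1+\tfrac{e^2}3\big)+\tfrac83d^2e^2 .$$

With $M=I+D^2/3$, we obtain

$$2Q=3MSM+\tfrac83D^2SD^2+\sum_{k\ge1}3^{k-1}(I+3D^2)D^kSD^k(I+3D^2).$$

Every term is positive semidefinite, so $MSM\le\frac23VSV$. Equivalently,

$$(S^{1/2}MS^{1/2})^2\le\tfrac23(S^{1/2}VS^{1/2})^2 .$$

Taking square roots gives $K_1+K_2=2I\le2M\le\sqrt{8/3}\,V$. Theorem 2 now yields the bound on $\rho^{FB}$.

If $S_1=S_2$, then $K_1=K_2=\sqrt{2/3}\,V$ solves (1) and attains the bound. ∎

For more players we need a standard estimate on triangular truncation [16, 17], whose proof we include.

**Lemma 1.** *Let $\Theta$ be an $n\times n$ matrix and let $\mu_a,\nu_b>0$. The matrix with entries $\Theta_{ab}\,\mu_a/(\mu_a+\nu_b)$ has norm at most $\log_2(2n)\|\Theta\|$.*

*Proof.* Since

$$\frac{\mu}{\mu+\nu}=\int_0^\infty\mathbf 1[\nu<r\mu]\,\frac{dr}{(1+r)^2},$$

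it suffices to treat the pattern $\mathbf 1[\nu_b<r\mu_a]$. After sorting the $\nu_b$, each row retains an initial segment of the columns. Split this segment into dyadic intervals according to the binary expansion of its length.

The intervals of any one length form blocks with disjoint row sets and disjoint column sets, so together they contribute a matrix of norm at most $\|\Theta\|$. There are at most $\log_2(2n)$ lengths. ∎

**Theorem 4 (Nearly Identical Players).** *For each $N\ge2$ there is a $c_N>0$ with the following property. In an $\varepsilon$-homogeneous game with $\eta:=\varepsilon\log_2(2n)\le c_N$, every FB NE satisfies*

$$\frac{J}{J^\circ}=\frac N{\sqrt{2N-1}}+O(\eta),$$

*where the implied constant depends only on $N$.*

*Proof.* Choose coordinates with $S_0=I$. Put

$$K=\sum_iK_i,\qquad Y_i=K_iK^{-1},\qquad \Phi=FK^{-1}=\sum_jS_jY_j .$$

Then $\sum_iY_i=I$, and (1) becomes

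$$K^{-1}QK^{-1}=Y_i^T\Phi+\Phi^TY_i-Y_i^TS_iY_i .$$

The left side is positive definite, so $(1-\varepsilon)\|Y_i\|\le2\|\Phi\|$. Also $\|\Phi-I\|\le\varepsilon\sum_j\|Y_j\|$. For $\varepsilon\le1/(8N)$, these inequalities give $Y_i=O(1)$ and $\Phi=I+O(\varepsilon)$. Hence

$$K^{-1}QK^{-1}=I-(I-Y_i)^T(I-Y_i)+O(\varepsilon). \tag{2}$$

Let $M_i=K-K_i>0$, so that $I-Y_i=M_iK^{-1}$. By (2),

$$K^{-1}(M_i^2-M_j^2)K^{-1}=O(\varepsilon). \tag{3}$$

Since $\sum_i(I-Y_i)=(N-1)I$, each unit vector $v$ has $|M_iK^{-1}v|\ge1/2$ for some $i$. By (3), it has $|M_iK^{-1}v|\ge1/4$ for all $i$ once $c_N$ is small. Thus $\|KM_i^{-1}\|\le4$, and

$$\Theta:=M_i^{-1}(M_i^2-M_j^2)M_j^{-1}=O(\varepsilon).$$

Use orthonormal eigenbases of $M_i$ for the rows and of $M_j$ for the columns, with eigenvalues $\mu_a$ and $\nu_b$. In these bases, $(M_i-M_j)M_j^{-1}$ has entries $\Theta_{ab}\,\mu_a/(\mu_a+\nu_b)$. Lemma 1 gives

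$$Y_j-Y_i=(M_i-M_j)M_j^{-1}(I-Y_j)=O(\eta).$$

So $Y_i=I/N+O(\eta)$, and (2) yields $K^{-1}QK^{-1}=(2N-1)N^{-2}I+O(\eta)$. Taking square roots in the resulting two-sided bound on $K^2$, we get

$$x_0^TKx_0=\Big(\frac N{\sqrt{2N-1}}+O(\eta)\Big)\,x_0^TQ^{1/2}x_0 .$$

Finally, $(1-\varepsilon)NV^2\le Q\le(1+\varepsilon)NV^2$, so $J^\circ=(1+O(\varepsilon))\,x_0^TQ^{1/2}x_0$. ∎

## 4 Feedback Games with an Unbounded Price of Anarchy

We now show that Theorem 3 has no analogue for three or more players, and that the logarithm in Theorem 4 has the right order.

**Theorem 5 (Unbounded PoA).** *For each $N\ge3$ there is a constant $C_N$ with the following property. Let $0<\varepsilon<1$ and $n\ge e^{C_N/\varepsilon}$. There is a family of $\varepsilon$-homogeneous games of dimension $n$, indexed by small $\theta>0$, with all $B_i=I$ and a fixed $x_0$, such that:*

*(i) each game has an FB NE in which every player's cost is positive and independent of $\theta$;*

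*(ii) $J^\circ\to0$ as $\theta\to0$.*

*In particular, $\rho^{FB}\to\infty$.*

We first reduce the problem to a triangular form of (1). We then show how auxiliary states can equalize slightly different state costs. Last, we build an approximate triangular solution from a path of scalar complex solutions.

Throughout this section $m=N-1$, players are indexed by $j,k,l$, and $X^{-*}=(X^*)^{-1}$.

### 4.1 Separation of Time Scales

A *triangular solution* consists of complex upper triangular matrices $X_j$ with positive diagonal entries, and Hermitian matrices $S_j$ and $Q$, such that

$$X_j^*F+F^*X_j-X_j^*S_jX_j=Q\quad(1\le j\le N),\qquad F=\sum_kS_kX_k. \tag{4}$$

**Lemma 2.** *Suppose that a triangular solution of size $n_0$ has $Q$ positive semidefinite and singular, and $\|S_j-I\|<\varepsilon$ for all $j$. Then the conclusion of Theorem 5 holds for every $n\ge2n_0$.*

*Proof.* For any invertible $X_j$ and Hermitian $Q$, system (4) is equivalent to

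$$S_j=X_j^{-*}(X_j^*F+F^*X_j-Q)X_j^{-1},\qquad mF+\sum_jX_j^{-*}F^*X_j=\sum_jX_j^{-*}Q. \tag{5}$$

The first formula always defines a Hermitian matrix. The second equation is real-linear in $F$, and we claim that its left side is injective for the given triangular $X_j$.

Suppose that it vanishes at some $F\ne0$, and choose $F_{ab}\neq0$ with $a+b$ minimal. By triangularity, the $(a,b)$ and $(b,a)$ entries give

$$mF_{ab}+\alpha_{ab}\overline{F_{ba}}=0,\qquad mF_{ba}+\alpha_{ba}\overline{F_{ab}}=0,\qquad \alpha_{ab}=\sum_j\frac{(X_j)_{bb}}{(X_j)_{aa}} .$$

Thus $\alpha_{ab}\alpha_{ba}=m^2$. But $\alpha_{ab}\alpha_{ba}\ge N^2$ by the Cauchy–Schwarz inequality, which proves the claim.

By continuity, (5) remains solvable for all $X_j'$ near $X_j$, triangular or not, and all Hermitian $Q'$ near $Q$. The resulting matrices $S_j'$ still satisfy $\|S_j'-I\|<\varepsilon$.

Let $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^{n_0})$ with $\lambda>0$. Let $K_j$ be the Hermitian matrix that agrees with $X_j\Lambda$ on and above the diagonal. As $\lambda\to0$,

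$$K_j\Lambda^{-1}\to X_j,\qquad \Lambda^{-1/2}K_j\Lambda^{-1/2}\to\operatorname{diag}(X_j)>0 .$$

Fix a small $\lambda$, so that $K_j>0$. Apply the preceding paragraph to $X_j'=K_j\Lambda^{-1}$ and $Q'=Q+\theta I$, obtaining matrices $S_j^\theta$. Multiplying (4) by $\Lambda$ on both sides shows that the $K_j$ solve the Hermitian form of (1), with data

$$S_j^\theta\quad\text{and}\quad Q^\theta=\Lambda(Q+\theta I)\Lambda>0 .$$

Take a unit vector $y\in\ker Q$ and put $x_0=\Lambda^{-1}y$. Then $x_0^*Q^\theta x_0=\theta$.

Identify $\mathbb C^{n_0}$ with $\mathbb R^{2n_0}$. This turns adjoints into transposes and preserves norms and positivity. With $B_j=I$ and $R_j=(S_j^\theta)^{-1}$, we obtain a real $\varepsilon$-homogeneous game. By Theorem 1 it has an FB NE with costs $x_0^TK_jx_0>0$, which do not depend on $\theta$. On the other hand, the Cauchy–Schwarz inequality gives, in this game,

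$$(x_0^TVx_0)^2\le(x_0^TS^{-1}x_0)(x_0^TVSVx_0)\le\frac{\theta\,|x_0|^2}{N(1-\varepsilon)} .$$

So $J^\circ\to0$. For larger $n$, append decoupled scalar states with $S_j=K_j=1$, $Q=2N-1$ and initial value zero. ∎

### 4.2 Auxiliary States

Let $X_j$ be $d\times d$ upper triangular matrices with positive diagonal entries, and let $S_j$ be Hermitian. Without assuming (4), define

$$F=\sum_kS_kX_k,\qquad Q_j=X_j^*F+F^*X_j-X_j^*S_jX_j,\qquad C_j=\frac1m\sum_kX_k^{-1}-X_j^{-1}. \tag{6}$$

**Lemma 3.** *Suppose that $d'\times d$ matrices $U_j$ and a Hermitian matrix $Q_0$ satisfy*

$$\sum_jU_jC_j=0,\qquad Q_j-NU_j^*U_j=Q_0\quad\text{for all }j .$$

*Put $U=\sum_jU_j$ and $E_j=(U-mU_j)X_j^{-1}$. Then the following matrices form a triangular solution:*

$$\tilde X_j=\begin{pmatrix}I&-U_j\\0&X_j\end{pmatrix},\quad \tilde S_j=\begin{pmatrix}I&E_j\\E_j^*&S_j-\frac1mE_j^*E_j\end{pmatrix},\quad \tilde Q=\begin{pmatrix}(2N-1)I&-U\\-U^*&Q_0+\frac1mU^*U\end{pmatrix}.$$

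*Proof.* We have $\sum_jE_j=m\sum_jU_jC_j=0$ and

$$\tilde S_j\tilde X_j=\begin{pmatrix}I&U-NU_j\\E_j^*&S_jX_j-\frac1mE_j^*U\end{pmatrix}.$$

Hence $\tilde F=\sum_j\tilde S_j\tilde X_j=\operatorname{diag}(NI,F)$. It follows that

$$\tilde X_j^*\tilde F+\tilde F^*\tilde X_j=\begin{pmatrix}2NI&-NU_j\\-NU_j^*&X_j^*F+F^*X_j\end{pmatrix},$$

while

$$\tilde X_j^*\tilde S_j\tilde X_j=\begin{pmatrix}I&U-NU_j\\U^*-NU_j^*&X_j^*S_jX_j+NU_j^*U_j-\frac1mU^*U\end{pmatrix}.$$

The difference is $\tilde Q$. ∎

### 4.3 A Path of Scalar Solutions

For complex numbers $w_1,\dots,w_N$, define

$$f=\sum_kw_k,\qquad \xi_j=f-mw_j,\qquad c_j=\frac1m\sum_k\frac1{\xi_k}-\frac1{\xi_j}. \tag{7}$$

Let $A$ be the real $N\times N$ matrix with $A_{jj}=|\xi_j|^2$ and $A_{jk}=2\operatorname{Re}(\bar\xi_j\xi_k)$ for $k\ne j$. Since $\sum_k\xi_k=f$, every $e\in\mathbb R^N$ satisfies

$$2\operatorname{Re}\Big(\bar\xi_j\sum_k(1+e_k)\xi_k\Big)-(1+e_j)|\xi_j|^2=|f|^2-m^2|w_j|^2+(Ae)_j. \tag{8}$$

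Take $w_j=e^{\mathrm i\varphi_j}$ with $\varphi\in\mathbb R^N$, and write $A=A(\varphi)$. By (8), the $\xi_j$ solve the scalar equations (4) with $S_j=1$ and $Q=|f|^2-m^2$. At $\varphi=0$ this is the symmetric equilibrium of [1]. We want to steer $\varphi$ from there to a point where $Q<0$.

**Lemma 4.** *Let $N\ge3$. There are maps $\varphi,\sigma$ into $\mathbb R^N$, real-analytic on a neighborhood of $[0,1]$, such that*

$$\varphi(0)=0,\qquad \varphi'=A(\varphi)\,\sigma,$$

*all $\xi_j$ and $c_j$ are nonzero on $[0,1]$, and $|f|<m$ at the endpoint $1$.*

*Proof.* We use controls with $\sigma_3=\dots=\sigma_N=0$, which keep $\varphi_3=\dots=\varphi_N$. Adding a constant to all $\varphi_j$ changes none of $A$, $|f|$, $|\xi_j|$, $|c_j|$. So it suffices to steer $\alpha=\varphi_1-\varphi_3$ and $\beta=\varphi_2-\varphi_3$, and we may compute with $\varphi_3=0$.

With $u=e^{\mathrm i\alpha}-1$ and $v=e^{\mathrm i\beta}-1$, we have

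$$\xi_3=1+u+v,\qquad \xi_1=\xi_3-mu,\qquad \xi_2=\xi_3-mv .$$

Put $\nu=m-1$ and

$$p=|u|^2=2-2\cos\alpha,\qquad r=|v|^2=2-2\cos\beta,\qquad g=2\operatorname{Re}(u\bar v)=\tfrac12pr+2\sin\alpha\sin\beta .$$

Subtracting the third row of $A$ from the first two gives

$$\begin{pmatrix}\alpha'\\\beta'\end{pmatrix}=-M\begin{pmatrix}\sigma_1\\\sigma_2\end{pmatrix},\qquad M=\begin{pmatrix}1+g-m^2p&m(p-\nu g)\\m(r-\nu g)&1+g-m^2r\end{pmatrix}.$$

Consider the segment $\beta=0$, $0\le\alpha\le\pi$. On it, $\xi_j=e^{\mathrm i\alpha}$ for $j\ge2$, and $|\xi_1|=|m-\nu e^{\mathrm i\alpha}|\ge1$. Also $c_j=1/(m\xi_1)$ for $j\ge2$, and $c_1=e^{-\mathrm i\alpha}-\nu/(m\xi_1)\ne0$. So the segment lies in the open set $\mathcal O$ where all $\xi_j$ and $c_j$ are nonzero. At its end, $|f|=m-1<m$.

On the segment, $\det M=1-m^2p$ has just one zero $\alpha_0\in(0,\pi)$, and this zero is simple. Near $(\alpha_0,0)$, the set $\{\det M=0\}$ is therefore a smooth curve transversal to the segment. We must show that this curve can be crossed.

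In the next formula, $O(\beta^k)$ denotes $\beta^k$ times an analytic function. Since $g=O(\beta)$ and $r=O(\beta^2)$,

$$\det M=mg-r+(1-m^2\nu^2)g^2+O(\beta^3)-(m^2p-1)\big(1-(m-2)g+O(\beta^2)\big).$$

Dividing by minus the last factor, we see that the curve is $\{\Delta=0\}$, where

$$\Delta=m^2p-1-mg+r+\kappa g^2+O(\beta^3),\qquad \kappa=\nu^2(m^2-1).$$

Let a dot denote differentiation along the first column of $M$, and let $s=\sin\alpha$. On the curve,

$$\dot\alpha=r-\nu g+\kappa g^2+O(\beta^3),\qquad \dot\beta=m(r-\nu g).$$

Both are $O(\beta)$, so

$$\dot p=2s\dot\alpha,\qquad \dot r=2\beta\dot\beta+O(\beta^3),\qquad \dot g=2s\dot\beta+\beta\big(p\dot\beta+(2-p)\dot\alpha\big)+O(\beta^3).$$

Using $m\dot\alpha-\dot\beta=m\kappa g^2+O(\beta^3)$ and $g=2s\beta+O(\beta^2)$, we find

$$\begin{aligned}\dot\Delta&=2m^2\kappa sg^2-\nu p\beta\dot\beta+4\kappa sg\dot\beta+O(\beta^3)\\&=2m\nu^2s\,\big[p-4(m-2)(m^2-1)s^2\big]\beta^2+O(\beta^3).\end{aligned}$$

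At $\alpha_0$ we have $p=m^{-2}$, $s>0$ and $4s^2=4p-p^2>p$. The bracket is thus positive for $m=2$ and negative for $m\ge3$. So $\dot\Delta\ne0$ at points of the curve with small $\beta\ne0$.

A short integral arc of the first column of $M$ through such a point crosses the curve inside $\mathcal O$. It can be traversed in either direction, with $\sigma_1=\pm1$ and $\sigma_2=0$. Join $(0,0)$ to one of its ends, and the other end to $(\pi,0)$, by piecewise smooth arcs in $\mathcal O$ on which $M$ is invertible. After rescaling time, the whole path is the trajectory of a bounded piecewise continuous control on $[0,1]$.

Finally, approximate $\sigma_1$ and $\sigma_2$ in $L^1$ by polynomials. Since $A(\varphi)$ is bounded and Lipschitz, Gronwall's inequality shows that the new trajectory is uniformly close to the old one. It therefore stays in $\mathcal O$ and ends with $|f|<m$. It solves an analytic differential equation, so it is analytic. ∎

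### 4.4 Construction of the Game

For a bounded function $h$ on the unit circle, let $T(h)$ be the $d\times d$ Toeplitz matrix with entries $\hat h(b-a)$. Then $\|T(h)\|\le\|h\|_\infty$ and $T(\bar h)=T(h)^*$. On bounded analytic functions in the disc, $T$ is multiplicative, and $T(h)$ is upper triangular with diagonal entries $h(0)$.

We use the BMO seminorm

$$\|h\|_*=\sup_{\Gamma}\frac1{|\Gamma|^2}\int_\Gamma\int_\Gamma|h(z)-h(z')|\,|dz|\,|dz'|,$$

where $\Gamma$ ranges over arcs. Composition with an $L$-Lipschitz map increases it by at most a factor $L$, and $\|hk\|_*\le\|h\|_\infty\|k\|_*+\|k\|_\infty\|h\|_*$. Two classical facts are needed.

- The function $\log(1-z)$ has finite BMO seminorm [18, Ch. VI].
- The Hankel matrices $[\hat h(a+b-1)]_{a,b\ge1}$ and $[\hat h(1-a-b)]_{a,b\ge1}$ have norm at most an absolute constant times $\|h\|_*$. This is the Nehari–Fefferman theorem [19, Ch. 1].

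The $(a,b)$ entry of $T(hk)-T(h)T(k)$ is the sum of $\hat h(c-a)\hat k(b-c)$ over $c\le0$ and over $c>d$. Each of the two sums is an entry of a product of Hankel matrices; this is Widom's formula [20]. Hence, for an absolute constant $C$,

$$\|T(hk)-T(h)T(k)\|\le C\,\|h\|_*\|k\|_* . \tag{9}$$

*Proof of Theorem 5.* Fix the path of Lemma 4, and let $b_j(\tau)$ be the value of $|c_j|^{-2}$ at $\varphi(\tau)$. The functions $\varphi_j$ and $b_j$ extend holomorphically to a convex neighborhood of $[0,1]$ in $\mathbb C$.

Let $\delta>0$ be small, $\gamma\in[0,\delta]$ and $t\in[0,1]$. All implied constants below depend only on $N$. In particular, they are independent of $d$, $\gamma$ and $t$.

*Step 1: functions on the disc.* For $|z|\le1$ put

$$\zeta(z)=t\big(1-(1-z)^\delta\big).$$

This function is analytic in the disc and continuous on its closure. It vanishes at $0$, and its values lie within $O(\delta)$ of $[0,1]$. It is a Lipschitz function of $\delta\log(1-z)$, so $\|\zeta\|_*=O(\delta)$. Define

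$$w_j=\exp\big(\mathrm i\varphi_j(\zeta)-\gamma b_j(\zeta)\big),\qquad e_j=-2m^2(\operatorname{Im}\zeta)\,\sigma_j(\operatorname{Re}\zeta),$$

and define $f,\xi_j,c_j$ and $A$ from these $w_j$ as in Section 4.3.

The values of $\xi_j$ and $c_j$ lie within $O(\delta)$ of values taken on the path. Hence $\xi_j^{\pm1}$ and $c_j^{\pm1}$ are analytic and $O(1)$ in the disc, with BMO seminorms $O(\delta)$. The $e_j$ are real and $O(\delta)$.

With $\tau=\operatorname{Re}\zeta$, Taylor's formula and the equation $\varphi'=A(\varphi)\sigma$ give

$$|w_j|^2=1-2(\operatorname{Im}\zeta)\varphi_j'(\tau)-2\gamma|c_j|^{-2}+O(\delta^2),$$

$$(Ae)_j=-2m^2(\operatorname{Im}\zeta)\varphi_j'(\tau)+O(\delta^2).$$

The terms in $\operatorname{Im}\zeta$ cancel in (8). The left side of (8) therefore equals

$$q+2m^2\gamma|c_j|^{-2}+O(\delta^2),\qquad q:=|f|^2-m^2. \tag{10}$$

*Step 2: an approximate triangular solution.* Put

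$$X_j=T(\xi_j),\qquad S_j=I+T(e_j),\qquad Q_0=T(q),$$

and define $Q_j$ and $C_j$ by (6). Each $X_j$ is upper triangular, with real diagonal entries $\xi_j(0)=1+O(\gamma)>0$. Moreover $X_j^{-1}=T(1/\xi_j)$ and $C_j^{\pm1}=T(c_j^{\pm1})$, so these matrices are $O(1)$.

By (9), $Q_j$ differs by $O(\delta^2)$ from the Toeplitz matrix of (10). A second use of (9) gives

$$G_j:=C_j^*(Q_j-Q_0)C_j=2m^2\gamma I+O(\delta^2).$$

*Step 3: an exact triangular solution.* For $k\ne l$ put

$$\Omega_{kl}=\frac{G_k+G_l}{N-2}-\frac{\sum_jG_j}{(N-1)(N-2)} .$$

Then $\sum_{l\ne k}\Omega_{kl}=G_k$ and $\Omega_{kl}=2m\gamma I+O(\delta^2)$. Now choose $\gamma=L\delta^2$, with $L$ a large constant depending only on $N$, and take $\delta\le1/L$. All $\Omega_{kl}$ are then positive definite and $O(\delta^2)$.

Let $Z_j$ be the block column indexed by the pairs $k<l$, whose block is $\Omega_{kl}^{1/2}$ if $j=k$, is $-\Omega_{kl}^{1/2}$ if $j=l$, and is zero otherwise. Then $\sum_jZ_j=0$ and $Z_j^*Z_j=G_j$. So the matrices $U_j=N^{-1/2}Z_jC_j^{-1}$ satisfy the hypotheses of Lemma 3, and they are $O(\delta)$.

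We obtain a triangular solution of size $n_0=d\big(1+\binom N2\big)$ that depends continuously on $t$ and satisfies

$$\tilde S_j=I+O(\delta),\qquad \tilde Q=\operatorname{diag}\big((2N-1)I,\;T(q)\big)+O(\delta). \tag{11}$$

*Step 4: a singular state cost.* At $t=0$ we have $q=2N-1+O(\delta)$, so $\tilde Q>0$.

Let $t=1$. Since $|f|<m$ at the end of the path, there is an $\omega\in(0,1)$, depending only on $N$, such that $q\le-\omega$ whenever $|\zeta-1|\le\omega$ and $\delta$ is small. This condition holds on the arc $|1-z|\le\omega^{1/\delta}$. Choose

$$d=\big\lceil\delta^{-1}\omega^{-2/\delta}\big\rceil,\qquad y=d^{-1/2}(1,\dots,1)^T .$$

Then $y^*T(q)y$ is the average of $q$ against the Fejér kernel $|1-z^d|^2/(d|1-z|^2)$. This kernel has mean one, and is at most $4\delta$ off the arc. Hence $y^*T(q)y\le-\omega+O(\delta)$. By (11), $\tilde Q$ has a negative eigenvalue when $\delta$ is small.

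By continuity, the least eigenvalue of $\tilde Q$ is zero for some $t\in(0,1)$.

Take $\delta=c\,\varepsilon$, with $c$ small and depending only on $N$. Then $\|\tilde S_j-I\|<\varepsilon$, and $2n_0\le e^{C_N/\varepsilon}$ for a suitable $C_N$. Lemma 2 completes the proof. ∎

## 5 Open-Loop LQ Differential Games

Under the OL IS the game is a potential game [21], and the dimension plays no role.

**Theorem 6 (Open-Loop NE).** *Every game of Section 2 has a unique OL NE. Its total cost is $\frac{N+1}2x_0^TVx_0$, so $\rho^{OL}=(N+1)/(2\sqrt N)$.*

*Proof.* The functional $\int_0^\infty(x^TQx+\sum_ju_j^TR_ju_j)\,dt$ differs from $J_i$ by a term that does not involve $u_i$. Its minimizer is therefore an OL NE. This minimizer is

$$x(t)=e^{-SVt}x_0,\qquad u_i(t)=-R_i^{-1}B_i^TVx(t).$$

Along it, $x^TQx=\sum_ju_j^TR_ju_j$, and each side has integral $\frac12x_0^TVx_0$. This gives the stated cost.

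Conversely, consider any OL NE. Vary $u_i$ by the derivative of a smooth function with compact support in $(0,\infty)$. Stationarity gives $R_i\dot u_i=B_i^TQx$ in the sense of distributions, so $\ddot x=SQx=(SV)^2x$.

The matrix $SV$ is diagonalizable with positive eigenvalues, so $x\in L^2$ forces $x=e^{-SVt}x_0$. Then $R_iu_i+B_i^TVx$ is constant. It lies in $L^2$, so it is zero. ∎

## 6 Price of Information (PoI)

By Theorem 6, $\chi=(N+1)/(2\sqrt N\,\rho^{FB})$. Theorems 3–5 and the inequality $\rho^{FB}\ge1$ give the following.

**Corollary 1.** *For the games of Section 2, $\chi\le(N+1)/(2\sqrt N)$. Moreover:*

*(i) If $N=2$, then $\chi\ge3\sqrt6/8\approx0.9186$, and this bound is attained in every dimension.*

*(ii) Under the hypotheses of Theorem 4, $\chi=\frac{N+1}{2N}\sqrt{2-\frac1N}+O_N(\varepsilon\log2n)$.*

*(iii) If $N\ge3$, $0<\varepsilon<1$ and $n\ge e^{C_N/\varepsilon}$, the infimum of $\chi$ over $\varepsilon$-homogeneous games of dimension $n$ is zero.*

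When there is no drift, the large population regime of [1] asks that each player's share of the total control authority be small. An $\varepsilon$-homogeneous game with $\varepsilon\le1/2$ has $S_i\le3S/N$, so for large $N$ it meets this requirement in every direction of the state space. Part (iii) therefore shows that no positive constant can replace the lower bound $\sqrt2/2$ of [1] for vector games, even in that regime and even if the constant may depend on $N$.

## 7 Applications and Illustrations

Consider the flow control game of [1, Section 6] with $n$ bottleneck links in place of one. Let $x$ be the vector of deviations of the queue lengths from their targets, and let $u_i$ be the vector of rate adjustments of user $i$. Then $\dot x=\sum_iu_i$. The matrix $Q$ is a common penalty on combinations of queue lengths, and $R_i$ is the price that user $i$ pays for adjustments. The table collects the worst cases over $Q$, $x_0$ and the allowed prices.

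| Users and prices | $\sup\rho^{FB}$ | $\rho^{OL}$ | $\inf\chi$ |
|---|---|---|---|
| $N=2$, any prices, any $n$ | $2/\sqrt3$ | $3/(2\sqrt2)$ | $3\sqrt6/8$ |
| Equal prices, any $n$ | $N/\sqrt{2N-1}$ | $(N+1)/(2\sqrt N)$ | $\frac{N+1}{2N}\sqrt{2-1/N}$ |
| $N\ge3$, $\varepsilon$-homogeneous, $n\ge e^{C_N/\varepsilon}$ | $\infty$ | $(N+1)/(2\sqrt N)$ | $0$ |

Başar and Zhu suggest using such prices as a design tool. With exactly equal prices, their single-link values hold for any number of links. For fixed $N\ge3$ and large $n$, a guarantee that is uniform in $Q$ and $x_0$ tolerates relative price errors of order $1/\log n$, and of no larger order.

The loss in the last row falls on every user. In the family of Theorem 5, each user's OL cost tends to zero while his cost in the constructed FB NE stays fixed.

## 8 Conclusion

For driftless LQ DGs with a common state cost, the scalar two-player PoA of [1] is the exact worst case in every dimension. With three or more nearly identical players, the scalar formula remains approximately valid until the dimension is exponential in $1/\varepsilon$. Beyond a threshold of that form, the FB PoA has no finite bound and the PoI has no positive lower bound.

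The examples have very large dimension and ill-conditioned state costs, and we have not optimized the constants. They concern the worst FB NE, as the definitions in [1] require; we do not claim that every equilibrium of these games is inefficient. Two questions remain. One is the least dimension in which three arbitrary players can have an unbounded PoA. The other is whether the best FB NE obeys a bound independent of the dimension.
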